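# A square-root law for truncated inertia in viscosity methods for pseudomonotone equilibrium and common fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Inertial viscosity methods usually truncate the extrapolation step to a length $\epsilon_n=o(\delta_n)$, where $\delta_n$ is the viscosity weight. We prove that, for inertial factors in $[0,1]$, the weaker condition $\epsilon_n^2+(\epsilon_n-\epsilon_{n+1})_+=o(\delta_n)$ suffices for strong convergence. This holds for the subgradient extragradient method of Jolaoso and Aphane and for any inner step with the same Fejér and demiclosedness properties. For regularly decreasing parameters, a constant relaxation weight and inertial caps bounded away from zero, the threshold is exact: convergence to the viscosity solution on all problems is equivalent to $\epsilon_n=o(\sqrt{\delta_n})$, and boundedness to $\epsilon_n=O(\sqrt{\delta_n})$.

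We also determine how much acceleration the truncation permits on potential problems without fixed point constraints. For $1<r\le2$, suitable parameters with $\epsilon_n^r=o(\delta_n)$ give the objective rate $n^{-r}$, up to an arbitrarily slowly growing factor, on a set of indices of density one. For $1\le r<2$, no larger exponent can be guaranteed. The usual condition thus excludes every exponent above one, whereas the square-root condition admits Nesterov's exponent two.

**MSC:** 65K15; 47J25; 65J15; 90C33

**Keywords:** Inertial method; Viscosity approximation; Equilibrium problem; Demicontractive mapping; Sharp threshold; Acceleration

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem of Muu and Oettli [15] and Blum and Oettli [4] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\qquad\forall y\in C. \tag{1.1}$$
Its solution set is written $EP(f)$. Variational inequalities, convex programs and Nash games all take this form, and further constraints are often expressed by fixed point sets.

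For pseudomonotone $f$, Quoc et al. [18] studied an extragradient method. Hieu [8] moved its second subproblem to a half-space and obtained strong convergence by anchoring. Yang and Liu [20] gave a stepsize rule that needs no Lipschitz-like constants. Jolaoso and Aphane [11] added countably many multivalued demicontractive mappings, Moudafi's viscosity step [14], and an inertial term intended to speed up the iteration. Their method has the form
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=\delta_n\phi(x_n)+(1-\delta_n)u_n, \tag{1.2}$$
where $\phi$ is a contraction and $u_n$ is computed from $w_n$. The inertial factor satisfies
$$0\le\alpha_n\le\min\Big\{\frac{n-1}{n+\alpha-1},\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\},\qquad\alpha\ge3, \tag{1.3}$$
with
$$\epsilon_n=o(\delta_n). \tag{1.4}$$

Condition (1.4) is standard for strongly convergent inertial methods; see [10, 11] and their references. It lets one treat the extrapolation as an arbitrary error absorbed by the viscosity term. It also raises two questions. How much inertia does strong convergence really tolerate? Can a truncated inertial term improve the rate at all?

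Earlier results address other regimes. Alvarez and Attouch [1] and Maingé [12] prove weak convergence of unanchored methods when $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$ and $\sup\alpha_n<1$. Their argument sums a geometric series and does not cover factors tending to one. Some strongly convergent methods avoid truncation by keeping the factors small [19]. For convex minimization, Nesterov's momentum [16] can be combined with Tikhonov regularization [2], and the damping threshold for convergence of trajectories has recently been identified [5, 9, 13]. Those results depend on having an objective function.

We answer both questions for Algorithm 3.1 below, under the assumptions of Sects. 2 and 3.

1. **Sufficiency.** Condition (1.4) can be replaced by
$$\epsilon_n^2+(\epsilon_n-\epsilon_{n+1})_+=o(\delta_n), \tag{1.5}$$
with arbitrary factors $\alpha_n\in[0,1]$ subject to the truncation (Theorems 3.5 and 3.6).
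2. **Necessity.** For regularly decreasing parameters, a constant relaxation weight and caps bounded away from zero, $\epsilon_n=o(\sqrt{\delta_n})$ is necessary and sufficient (Theorem 3.7).
3. **Rates.** On potential problems without fixed point constraints, (1.4) rules out any guarantee $O(n^{-r'})$ with $r'>1$ (Theorem 3.8). Under (1.5), a fixed choice of parameters gives nearly $n^{-2}$ on a set of indices of density one, while keeping strong convergence for all admissible problems (Theorem 3.9).

In mechanical terms, (1.5) asks the viscosity force to dominate the acceleration of the inertial motion, whereas (1.4) asks it to dominate the velocity.

Section 2 fixes the assumptions, Sect. 3 contains the results and proofs, and Sect. 4 gives examples. We write $t_+=\max\{t,0\}$, and $\to$ and $\rightharpoonup$ denote strong and weak convergence.

## 2 Preliminaries

**Definition 2.1** A bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

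We assume that $f:H\times H\to\mathbb R$ satisfies the following.

- **(A1)** $f(x,x)=0$ on $H$, and $f$ is pseudomonotone on $C$.
- **(A2)** For each $y\in C$, $f(\cdot,y)$ is upper semicontinuous on $C$. If $f$ is not monotone on $C$, these functions are also weakly sequentially upper semicontinuous on $C$.
- **(A3)** For each $x\in H$, $f(x,\cdot)$ is convex and continuous.
- **(A4)** There are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

We define $f$ on $H\times H$ because the algorithm evaluates it outside $C$. Assumption (A2) justifies the passage to weak limits, which the argument in [11] also needs.

Let $CB(H)$ denote the nonempty closed bounded subsets of $H$, with Hausdorff metric $\mathcal H$.

**Definition 2.2** Let $S:H\to CB(H)$ have a nonempty fixed point set $F(S)=\{p:p\in Sp\}$.

1. $S$ is *$\kappa$-demicontractive*, where $0\le\kappa<1$, if $\mathcal H(Sx,Sp)^2\le\|x-p\|^2+\kappa\,d(x,Sx)^2$ for $x\in H$ and $p\in F(S)$.
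2. $S$ satisfies the *endpoint condition* if $Sp=\{p\}$ for $p\in F(S)$.
3. $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup p$ and $d(x_k,Sx_k)\to0$ imply $p\in F(S)$.

The following facts are standard.

**Lemma 2.3** *Under (A1)–(A3),*
$$EP(f)=\{p\in C:f(y,p)\le0\ \ \forall y\in C\}.$$
*If $S$ is $\kappa$-demicontractive and satisfies the endpoint condition, then $p\in F(S)$ if and only if*
$$\|v-p\|^2\le\|x-p\|^2+\kappa\|x-v\|^2\qquad\forall x\in H,\ v\in Sx. \tag{2.1}$$
*In particular, $EP(f)$ and $F(S)$ are closed and convex.*

*Proof* One inclusion in the first identity is pseudomonotonicity. For the other, put $y_t=p+t(y-p)$ with $0<t\le1$. Convexity gives $0\le tf(y_t,y)+(1-t)f(y_t,p)$, so $f(y_t,y)\ge0$. Now let $t\downarrow0$.

Fixed points satisfy (2.1) by definition, and the converse follows by taking $x=p$. Each inequality in (2.1) is affine in $p$. □

We also use the identity
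$$\Big\|\sum_i\beta_ia_i\Big\|^2=\sum_i\beta_i\|a_i\|^2-\sum_{i<j}\beta_i\beta_j\|a_i-a_j\|^2 \tag{2.2}$$
for finite convex combinations. The metric projection and the normal cone of $C$ are $P_C$ and $N_C$, and $\partial_2f$ is the subdifferential in the second variable.

## 3 Main results

Let $f$ satisfy (A1)–(A4). Let $S_i:H\to CB(H)$, $i\ge1$, be $\kappa$-demicontractive mappings that satisfy the endpoint condition, with each $I-S_i$ demiclosed at zero. Let $\phi:H\to H$ be a contraction with constant $\tau\in[0,1)$, and assume
$$Sol=EP(f)\cap\bigcap_{i\ge1}F(S_i)\ne\emptyset.$$
The *viscosity solution* $\bar x$ is the unique fixed point of $P_{Sol}\circ\phi$. The parameters always satisfy:

- **(C1)** $\lambda_1>0$, $\mu\in(0,1)$, $\theta_n\in[0,1]$ and $\epsilon_n>0$.
- **(C2)** $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum\delta_n=\infty$.
- **(C3)** $\beta_{n,i}\ge0$, $\sum_{i=0}^n\beta_{n,i}=1$, $\liminf_n\beta_{n,0}>\kappa$, and $\liminf_n\beta_{n,i}>0$ for each $i\ge1$.

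For given parameters, an *admissible problem* is any choice of $(H,C,f,\{S_i\},\phi)$ meeting these requirements.

**Algorithm 3.1** (the method of [11], with a general cap $\theta_n$)

*Step 0.* Choose $x_0,x_1\in H$ and set $n=1$.

*Step 1.* Put $d_n=x_n-x_{n-1}$ and $\bar\alpha_n=\min\{\theta_n,\epsilon_n/\|d_n\|\}$, with $\bar\alpha_n=\theta_n$ if $d_n=0$. Pick $\alpha_n\in[0,\bar\alpha_n]$ and compute
$$m_n=\alpha_nd_n,\qquad w_n=x_n+m_n,\qquad y_n=\operatorname*{argmin}_{y\in C}\big\{\lambda_nf(w_n,y)+\tfrac12\|y-w_n\|^2\big\}.$$

*Step 2.* Pick $\eta_n\in\partial_2f(w_n,y_n)$ with $w_n-\lambda_n\eta_n-y_n\in N_C(y_n)$. Compute
$$T_n=\{y:\langle w_n-\lambda_n\eta_n-y_n,y-y_n\rangle\le0\},\qquad z_n=\operatorname*{argmin}_{y\in T_n}\big\{\lambda_nf(y_n,y)+\tfrac12\|y-w_n\|^2\big\}.$$

*Step 3.* Pick $v_{n,i}\in S_iz_n$ and compute
$$u_n=\beta_{n,0}z_n+\sum_{i=1}^n\beta_{n,i}v_{n,i},\qquad x_{n+1}=\delta_n\phi(x_n)+(1-\delta_n)u_n.$$
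Put $A_n=\|w_n-y_n\|$, $B_n=\|z_n-y_n\|$ and $\Delta_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n)$, and set
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu(A_n^2+B_n^2)/(2\Delta_n)\},&\Delta_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}$$
Increase $n$ and return to Step 1.

**Remark 3.2** We call any resulting sequence a *run*, and a run is *maximal* if $\alpha_n=\bar\alpha_n$ for all $n$. The vector $\eta_n$ exists by the optimality condition for $y_n$, and $C\subset T_n$. The test $\Delta_n>0$ is that of [20].

If $f(x,y)=\psi(y)-\psi(x)$ with $\psi$ convex and continuous, then $\Delta_n=0$, and $y_n$ also satisfies the optimality condition of Step 2. In this case $\lambda_n=\lambda_1$ and $z_n=y_n$.

We first record the familiar estimates for the inner step; compare [8, 11, 20].

**Lemma 3.3** *The sequence $\lambda_n$ is nonincreasing with a positive limit, and $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. For $u\in C$,*
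$$\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu_n)(A_n^2+B_n^2)+2\lambda_nf(y_n,u). \tag{3.1}$$
*Moreover, with $F=Sol$, there are $c>0$ and numbers $\rho_n\ge\|u_n-w_n\|$ such that:*

- **(F1)** *for all large $n$ and all $p\in F$, $\|u_n-p\|^2\le\|w_n-p\|^2-c\rho_n^2$;*
- **(F2)** *if $\rho_{n_k}\to0$ and $w_{n_k}\rightharpoonup p$, then $p\in F$.*

*Proof* By (A4), $\lambda_n\ge\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$, which gives the first assertions. The optimality of $z_n$ and the inclusion $z_n\in T_n$ give, respectively,
$$\lambda_n\big(f(y_n,u)-f(y_n,z_n)\big)\ge\langle w_n-z_n,u-z_n\rangle,$$
$$\lambda_n\big(f(w_n,z_n)-f(w_n,y_n)\big)\ge\lambda_n\langle\eta_n,z_n-y_n\rangle\ge\langle w_n-y_n,z_n-y_n\rangle.$$
Adding these, expanding the inner products and using $2\lambda_n\Delta_n\le\mu_n(A_n^2+B_n^2)$ yields (3.1).

Put $Q_n=\sum_{i=1}^n\beta_{n,i}\|z_n-v_{n,i}\|^2$, so that $\|u_n-z_n\|^2\le Q_n$. For $p\in Sol$, (2.1) and (2.2) give
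$$\|u_n-p\|^2\le\|z_n-p\|^2-(\beta_{n,0}-\kappa)Q_n.$$
Since $f(y_n,p)\le0$, property (F1) holds with $\rho_n^2=3(A_n^2+B_n^2+Q_n)$.

Under the hypotheses of (F2), both $y_{n_k}$ and $z_{n_k}$ converge weakly to $p$, so $p\in C$. By (C3) and demiclosedness, $p\in F(S_i)$ for every $i$. By (3.1), $\liminf_kf(y_{n_k},u)\ge0$ for every $u\in C$. In the weakly upper semicontinuous case, this gives $p\in EP(f)$. In the monotone case, $f(u,p)\le\liminf_kf(u,y_{n_k})\le0$, and Lemma 2.3 applies. □

The next lemma is the main tool. It adds to the squared distance a term that measures the outward component of the inertial step *relative to its permitted length*.

**Lemma 3.4** *Fix $b\in(0,1]$ and define*
$$V(x,m,\epsilon)=\|x\|^2+\frac b2\Big(\frac{\langle x,m\rangle_+}{\epsilon}\Big)^2.$$
*Let $\delta,\epsilon,\epsilon'>0$ and $x,x',m\in H$ with $\|m\|\le\epsilon$. Let $m'=\alpha'(x'-x)$, where $0\le\alpha'\le1$ and $\|m'\|\le\epsilon'$. Suppose that*
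$$\|x'\|^2\le\|x+m\|^2-b\delta\|x\|^2-b\|x'-x-m\|^2, \tag{3.2}$$
$$\epsilon^2\le\frac{b^2\delta\|x\|^2}{32},\qquad\epsilon-\epsilon'\le\frac{b\delta\|x\|}{8}. \tag{3.3}$$
*Then $V(x',m',\epsilon')\le V(x,m,\epsilon)-b\delta\|x\|^2/4$.*

*Proof* Put
$$R=\frac{b\delta\|x\|^2}4,\qquad D=\|x'-x\|,\qquad q=\langle x,m\rangle_+,\qquad\xi=\frac q\epsilon\le\|x\|.$$
Define $q'$ and $\xi'$ likewise from $(x',m',\epsilon')$, and write $V,V'$ for the two values of the function. By (3.3), $\epsilon^2\le bR/8$. Hence (3.2) gives
$$\|x'\|^2\le\|x\|^2+2q-3R-b\|x'-x-m\|^2, \tag{3.4}$$
$$2\langle x',x'-x\rangle=\|x'\|^2-\|x\|^2+D^2\le2q-3R+D^2. \tag{3.5}$$

*Case 1: $D^2\le R$.* Since $\alpha'\le1$, (3.5) yields $q'\le(q-R)_+$. If $q\le R$, then $\xi'=0$, and (3.4) gives $V'\le V-R$.

If $q>R$, the second inequality in (3.3) gives $\xi\epsilon'\ge q-R/2$. Therefore
$$0\le\frac{\xi'}\xi\le\frac{q-R}{q-R/2}\le1-\frac R{2q},$$
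and so
$$\xi'^2\le\xi^2\Big(1-\frac R{2q}\Big)=\xi^2-\frac{qR}{2\epsilon^2}\le\xi^2-\frac{4q}b.$$
Together with (3.4), this gives $V'\le V-3R$.

*Case 2: $D^2>R$.* Now $D>2\epsilon$, so $\|x'-x-m\|\ge D/2$. From $\alpha'\le\epsilon'/D$ and (3.5),
$$\xi'\le\frac qD+\frac D2\le\frac{\xi+D}2,\qquad\text{hence}\qquad\xi'^2\le\frac{\xi^2+D^2}2.$$
Also $2q=2\epsilon\xi\le b\xi^2/4+4\epsilon^2/b\le b\xi^2/4+R/2$. Inserting these bounds into (3.4) gives
$$V'\le\|x\|^2+\frac b4\xi^2+\frac R2-3R-\frac b4D^2+\frac b4(\xi^2+D^2)\le V-R.\qquad\square$$

We now prove a convergence principle that uses nothing about the inner step beyond (F1) and (F2).

**Theorem 3.5** *Let $F\subset H$ be nonempty, closed and convex, let $\phi$ be a $\tau$-contraction, and let $\bar x=P_F\phi(\bar x)$. Suppose that $x_n,w_n,u_n$ satisfy (1.2) and (C2), and that (F1) and (F2) hold for some $c>0$ and $\rho_n\ge\|u_n-w_n\|$. Suppose that, for all large $n$,*
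$$0\le\alpha_n\le1,\qquad\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n,$$
*where $\epsilon_n>0$ and the numbers*
$$\ell_1=\limsup_n\frac{\epsilon_n^2}{\delta_n},\qquad\ell_2=\limsup_n\frac{(\epsilon_n-\epsilon_{n+1})_+}{\delta_n}$$
*are finite. Then, with $b=\min\{c/4,1-\tau\}$,*
$$\limsup_n\|x_n-\bar x\|\le\frac{20}b\max\{\sqrt{\ell_1},\ell_2\}. \tag{3.6}$$

*Proof* Translate so that $\bar x=0$. Then $\langle\phi(0),p\rangle\le0$ for all $p\in F$. Note that $\epsilon_n\to0$. Fix $a>(8/b)\max\{\sqrt{\ell_1},\ell_2\}$.

We claim that every sufficiently large $n$ with $\|x_n\|\ge a$ satisfies
$$\|x_{n+1}\|^2\le\|w_n\|^2-b\delta_n\|x_n\|^2-b\|x_{n+1}-w_n\|^2. \tag{3.7}$$
Suppose that (3.7) fails for infinitely many such $n$, and restrict attention to these indices. The vectors $w_n$, $u_n$ and $\phi(x_n)$ have norm $O(\|x_n\|)$. Hence, by (F1),
$$\|x_{n+1}\|^2\le\|w_n\|^2-c\rho_n^2+2\delta_n\langle\phi(x_n)-u_n,u_n\rangle+O(\delta_n^2\|x_n\|^2),$$
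$$\|x_{n+1}-w_n\|^2\le2\rho_n^2+O(\delta_n^2\|x_n\|^2).$$
The failure of (3.7) therefore implies
$$\frac c2\rho_n^2<\delta_n\Big[2\langle\phi(x_n)-u_n,u_n\rangle+b\|x_n\|^2+o(\|x_n\|^2)\Big].$$
In particular $\rho_n^2=O(\delta_n\|x_n\|^2)$, so $\|u_n-x_n\|=o(\|x_n\|)$. The bracket is thus at most
$$2\langle\phi(0),x_n\rangle-(1-\tau)\|x_n\|^2+o(\|x_n\|^2).$$
Since the bracket is positive,
$$\liminf\frac{\langle\phi(0),x_n\rangle}{\|x_n\|^2}\ge\frac{1-\tau}2.$$
It follows that $x_n$ is bounded along these indices, and hence $\rho_n\to0$. By (F2), a subsequence converges weakly to some $p\in F$. Then $\langle\phi(0),p\rangle\ge(1-\tau)a^2/2>0$, a contradiction. This proves the claim.

Put $V_n=V(x_n,w_n-x_n,\epsilon_n)$. For large $n$ we have $\|x_n\|^2\le V_n\le\frac32\|x_n\|^2$, and one of two alternatives holds.

- If $\|x_n\|\ge a$, then (3.3) holds by the choice of $a$. Lemma 3.4 gives $V_{n+1}\le V_n-ba^2\delta_n/4$.
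- If $\|x_n\|<a$, then $\|x_{n+1}\|\le a+\epsilon_n+\delta_n\|\phi(x_n)\|\le2a$. Hence $V_{n+1}\le6a^2$.

Because $\sum\delta_n=\infty$, the second alternative occurs infinitely often. So $V_n\le6a^2$ eventually. Since $8\sqrt6<20$, estimate (3.6) follows. □

**Theorem 3.6** *Consider any run of Algorithm 3.1 on an admissible problem.*

1. *If (1.5) holds, then $x_n\to\bar x$.*
2. *Suppose that $\sqrt{\delta_n}-\sqrt{\delta_{n+1}}\le K\delta_n$ for some $K>0$ and all $n$. If $\epsilon_n=O(\sqrt{\delta_n})$, the run is bounded. If $\epsilon_n=o(\sqrt{\delta_n})$, then $x_n\to\bar x$.*

*Proof* Part 1 follows from Lemma 3.3 and Theorem 3.5. For part 2, suppose that $\epsilon_n\le\zeta\sqrt{\delta_n}$ eventually. Apply Theorem 3.5 with $\zeta\sqrt{\delta_n}$ in place of $\epsilon_n$. Then $\ell_1=\zeta^2$ and $\ell_2\le K\zeta$, so the run is bounded. If $\epsilon_n=o(\sqrt{\delta_n})$, we may let $\zeta\downarrow0$ in (3.6). □

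Next we show that both conditions in part 2 are exact. Call the parameters *regular* if

**(R)** $\delta_n$ and $\epsilon_n$ are nonincreasing and tend to zero, $n\delta_n$ is nondecreasing, and $\epsilon_{n+1}/\epsilon_n\to1$.

**Theorem 3.7** *Assume (R), $\liminf\theta_n>0$, and $\beta_{n,0}=\beta\in(0,1)$ for all $n$.*

1. *Every run on every admissible problem converges strongly to $\bar x$ if and only if $\epsilon_n=o(\sqrt{\delta_n})$.*
2. *Every run on every admissible problem is bounded if and only if $\epsilon_n=O(\sqrt{\delta_n})$.*

*In both parts, necessity is shown by a maximal run on a single problem in $\mathbb R^2$ that does not depend on $\{\delta_n\}$ or $\{\epsilon_n\}$. In that problem $f$ is monotone, the $S_i$ are linear and $\phi$ is constant.*

*Proof* By (R), $1/n\le\delta_n/\delta_1$ and $\sqrt{\delta_n}-\sqrt{\delta_{n+1}}\le\sqrt{\delta_n}/n\le\delta_n/\delta_1$. So sufficiency follows from Theorem 3.6.

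For necessity, we let inertia sustain an oscillation of size $\epsilon_n$ across the solution set. The oscillation produces a drift of size $\epsilon_n^2$ along that set.

*Step 1: the problem.* Put $\vartheta=\min\{\frac16,\frac12\liminf\theta_n\}$. Choose $\varrho\in(\frac12,1)$, $\gamma\in(0,1)$ and $\nu\in(0,\frac12]$ with
$$\varrho^2(1+\vartheta)>1,\qquad\frac\gamma{1+\nu}>\varrho.$$
Write points of $\mathbb R^2$ as $(s,t)$, and define
$$C=\{s\ge1\},\qquad\psi(s,t)=\sqrt{s^2+t^2}-s,\qquad f(x,y)=\frac\nu{\lambda_1}\big(\psi(y)-\psi(x)\big),$$
$$S_i(s,t)=\{(s,-\chi t)\},\qquad\chi=\frac{\beta+\gamma}{1-\beta},\qquad\phi\equiv(1,0).$$
Each $S_i$ is demicontractive with $\kappa=\big(\frac{\chi-1}{\chi+1}\big)_+$, and $\kappa<\beta$ because $(1-\beta)(1-\gamma)>0$. The problem is therefore admissible, with $Sol=[1,\infty)\times\{0\}$ and $\bar x=(1,0)$.

Consider the maximal run from $x_0=(1,0)$, $x_1=(1,1)$. Write $x_n=(s_n,t_n)$, $z_n=(\hat s_n,\hat t_n)$ and $\sigma_n=s_n-s_{n-1}$. By Remark 3.2, $z_n=P_C(w_n-\nu\nabla\psi(z_n))$. With $h_n=\nu(1-\hat s_n/\|z_n\|)$, this reads
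$$\hat s_n=\max\{1,\ s_n+\alpha_n\sigma_n+h_n\},\qquad\hat t_n=\frac{t_n+\alpha_n(t_n-t_{n-1})}{1+\nu/\|z_n\|}.$$
Step 3 of the algorithm gives
$$s_{n+1}-1=(1-\delta_n)(\hat s_n-1),\qquad t_{n+1}=-(1-\delta_n)\gamma\hat t_n.$$
Thus $s_n\ge1$, the signs of $t_n$ alternate, and $a_n:=|t_n|>0$ for $n\ge1$. For large $n$,
$$a_{n+1}\ge\varrho(1+\alpha_n)a_n. \tag{3.8}$$

Assume that the run is bounded. We shall prove that, for some finite $K$,
$$\limsup_n\frac{\epsilon_n^2}{\delta_n}\le K\limsup_n(s_n-1). \tag{3.9}$$
This gives necessity in both parts.

For $0\le\omega\le\pi/2$ we have $\frac12\sin^2\omega\le1-\cos\omega\le\sin\omega$. Since $z_n$ is bounded and $\|z_n\|\ge1$, there is $c_0>0$ with $c_0a_{n+1}^2\le h_n\le a_{n+1}$ for large $n$. Consequently, for large $n$,
$$|\sigma_{n+1}|\le\epsilon_n+a_{n+1}+2\delta_n(s_{n+1}-1), \tag{3.10}$$
$$\sigma_{n+1}\ge\alpha_n\sigma_n+c_0a_{n+1}^2-2\delta_n(s_{n+1}-1). \tag{3.11}$$

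*Step 2: the oscillation persists.* We may assume that the left side of (3.9) is positive. Fix a smaller number $\zeta>0$, and let $N$ be large with $\epsilon_N^2\ge\zeta\delta_N$.

For $N/4\le n\le N$, (R) gives $\delta_{n-1}\le5\delta_N\le5\epsilon_N\epsilon_n/\zeta$. Hence (3.10) and (R) give $|\sigma_n|\le2\epsilon_n+a_n$. Also $a_{n-1}\le2a_n$ by (3.8). If $a_n\le\epsilon_N$, it follows that
$$\|d_n\|\le|\sigma_n|+a_n+a_{n-1}\le6\epsilon_n.$$
Then $\alpha_n\ge\vartheta$, and so
$$a_{n+1}\ge\varrho(1+\vartheta)a_n\ge a_n. \tag{3.12}$$

Suppose that $a_n\le\epsilon_N$ throughout $[N/4,N/2]$. Then (3.8) and (3.12) give
$$a_{\lfloor N/2\rfloor}\ge c'\varrho^{N/2}(1+\vartheta)^{N/4},$$
with $c'>0$ independent of $N$. The right side tends to infinity, which is impossible. So $a_n>\epsilon_N$ for some $n\in[N/4,N/2]$. By induction from (3.8) and (3.12),
$$a_n\ge\epsilon_N/2\qquad(N/2\le n\le N+1).$$

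*Step 3: the drift.* Put $M_N=\sup_{n\ge N/4}(s_n-1)$ and $\Gamma=c_0\epsilon_N^2/4-4\delta_NM_N$. By (3.11),
$$\sigma_{n+1}\ge\alpha_n\sigma_n+\Gamma\qquad(N/2\le n\le N).$$
Suppose that $\Gamma>0$, and let $j=\lceil3N/4\rceil$. If $\sigma_j\ge0$, then $\sigma_n\ge\Gamma$ for $j<n\le N+1$. If $\sigma_j<0$, then backward induction and $\alpha_n\le1$ give $\sigma_n\le-\Gamma$ for $N/2\le n<j$. In either case, summation gives $M_N\ge\Gamma N/5$.

Whatever the sign of $\Gamma$, we thus have $\Gamma\le5M_N/N\le5M_N\delta_N/\delta_1$. Therefore
$$c_0\zeta/4\le(4+5/\delta_1)M_N.$$
Let $N\to\infty$ along the chosen indices, and then let $\zeta$ increase to the left side of (3.9). This proves (3.9). □

We turn to rates. An admissible problem is a *potential problem* if all $S_i$ are the identity and there is $\psi:C\to\mathbb R$ with
$$f(x,y)\le\psi(y)-\psi(x)\qquad\forall x,y\in C. \tag{3.13}$$
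Then $\bar x$ minimizes $\psi$ on $C$, and we measure progress by
$$G_n=\psi(y_n)-\psi(\bar x)\ge0.$$

**Theorem 3.8** *Let $1\le r<2$ and $r'>r$. There is a potential problem in $\mathbb R$, depending only on $r$ and $r'$, with the following property. For all parameters satisfying (C1)–(C3) and $\epsilon_n^r=O(\delta_n)$, every run that converges to $\bar x$ satisfies $n^{r'}G_n\to\infty$.*

*Proof* Choose an even integer $D$ so large that $\gamma=(D-1)/r$ satisfies
$$(2-r)\gamma>1,\qquad\frac D{\gamma-1}<r'.$$
Take $C=[0,1]$, $\psi(x)=x^D$, $f(x,y)=\psi(y)-\psi(x)$ and $\phi\equiv1$. Then $\bar x=0$.

Consider a run with $x_n\to0$, and put $\Lambda=\lambda_1D$. By Remark 3.2,
$$y_n=P_C(w_n-\Lambda y_n^{D-1}),\qquad x_{n+1}=y_n+\delta_n(1-y_n)\in(0,1].$$
Let $v_n=x_{n-1}-x_n$ and $q_n=\alpha_n(v_n)_+$. For $n\ge2$,
$$x_n-y_n\le q_n+\Lambda x_n^{r\gamma}. \tag{3.14}$$
Indeed, this is trivial if $y_n\ge x_n$. Otherwise $y_n<1$, so $y_n\ge w_n-\Lambda y_n^{D-1}$, which gives (3.14).

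Since $y_n\le x_{n+1}\to0$ and $q_n\le\epsilon_n$, there is $c_0\in(0,\frac12]$ such that, for large $n$,
$$v_{n+1}\le q_n+\Lambda x_n^{r\gamma}-\frac{\delta_n}2\le q_n-c_0q_n^r+\Lambda x_n^{r\gamma}. \tag{3.15}$$
Choose $M>0$ with $c_0M^r=\Lambda+1$, and call $n$ *slow* if $v_n\le Mx_n^\gamma$.

There are infinitely many slow indices. Otherwise $v_n>Mx_n^\gamma$ eventually, so $\sum x_n^\gamma<\infty$. Summing the first inequality in (3.15), with $q_n\le v_n$, would then give $\sum\delta_n<\infty$.

Now let $n$ be large and slow. The function $q-c_0q^r$ is nondecreasing on $[0,1]$, so (3.15) gives
$$v_{n+1}\le Mx_n^\gamma-x_n^{r\gamma}. \tag{3.16}$$
By convexity and $2\gamma-1>r\gamma$,
$$Mx_{n+1}^\gamma\ge Mx_n^\gamma-M\gamma x_n^{\gamma-1}v_{n+1}\ge Mx_n^\gamma-M^2\gamma x_n^{2\gamma-1}\ge v_{n+1}.$$
Thus $n+1$ is slow, and hence all large indices are slow.

By (3.16), $x_{n+1}\ge x_n-Mx_n^\gamma$ eventually. The differences $x_{n+1}^{1-\gamma}-x_n^{1-\gamma}$ are therefore bounded above, and $x_n\ge c'n^{-1/(\gamma-1)}$ for some $c'>0$. Finally, (3.14) gives $y_n\ge x_n/2$ for large $n$. Hence $G_n\ge(c'/2)^Dn^{-D/(\gamma-1)}$, which proves the theorem. □

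Under (1.4), every run converges by Theorem 3.6, so Theorem 3.8 applies to all runs with $r=1$. No choice of parameters obeying (1.4) can then guarantee a better exponent than that of the plain proximal point method [7]. The next result shows what the larger truncation radius makes possible.

**Theorem 3.9** *Let $1<r\le2$, and let $\Omega_n\to\infty$ be arbitrary. Assume that $\mu\le1/10$ and $1-\theta_n=O(1/n)$, as holds for the cap in (1.3). There are sequences $\delta_n,\epsilon_n$ and a set $\mathcal D\subset\mathbb N$ of density one, depending only on $r$ and $\{\Omega_n\}$, with the following properties.*

1. *Conditions (C2) and (1.5) hold, and $\epsilon_n^r=o(\delta_n)$. In particular, every run on every admissible problem converges strongly to $\bar x$.*
2. *Every maximal run on every potential problem satisfies*
$$G_n\le\Omega_nn^{-r}\quad\text{for all large }n\in\mathcal D,\qquad\min_{i\le n}G_i\le\Omega_nn^{-r}\quad\text{for all large }n.$$

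*Proof* *Step 1: the parameters.* Choose $\omega_k\to\infty$ with $2\le\omega_k\le k+2$, such that $\omega_k^7\le\inf_{n\ge2^k}\Omega_n$ for large $k$. For $n=2^k+j$ with $k\ge0$ and $0\le j<2^k$, put
$$\epsilon_n=\frac{\omega_k}{j+\omega_k^2},\qquad\delta_n=\epsilon_n(\omega_k\epsilon_n)^{r-1}. \tag{3.17}$$
Since $\omega_k\epsilon_n\le1$,
$$\omega_k\epsilon_n^2\le\delta_n\le\epsilon_n\le1/\omega_k,\qquad\epsilon_n^r/\delta_n=\omega_k^{1-r}.$$
Also $\delta_{2^k}=1/\omega_k$, so $\sum\delta_n=\infty$. Within a dyadic block,
$$\epsilon_n/\epsilon_{n+1}=1+\epsilon_n/\omega_k,\qquad0\le\epsilon_n-\epsilon_{n+1}\le\epsilon_n^2. \tag{3.18}$$
For large $k$, $\epsilon_n$ increases on passing to the next block. This proves part 1.

Now fix a maximal run on a potential problem, and translate so that $\bar x=0$. The run is bounded by part 1. Below, $K$ denotes constants that may depend on the run but not on $n$ or $k$.

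Let $k$ be large and $2^k<n<2^{k+1}-1$. Then
$$\delta_{n-1}\le2\delta_n,\qquad\epsilon_{n+1}\ge\epsilon_n/2,\qquad1-\theta_{n+1}\le\epsilon_n,\qquad\|x_{n+1}-z_n\|\le K\delta_n.$$
Eventually $\mu_n\le1/9$. Taking $u=y_n$ in (3.1) gives $(2-\mu_n)B_n^2\le\mu_nA_n^2$, so $B_n\le A_n/4$. By (3.1) and (3.13), for all large $n$,
$$2\lambda_n\big(\psi(y_n)-\psi(u)\big)+\tfrac78A_n^2\le\|w_n-u\|^2-\|z_n-u\|^2\qquad\forall u\in C. \tag{3.19}$$
Define
$$E_n=2\lambda_{n-1}G_{n-1}+\tfrac12A_{n-1}^2+\|m_n\|^2,\qquad L_n=\|d_n\|^2-\|m_n\|^2\ge0,\qquad\pi_n=\langle x_n,m_n\rangle.$$
We have $|\pi_n|\le K\epsilon_n$, and (3.19) with $u=0$ shows that $E_n$ is bounded.

*Step 2: truncation dissipates energy.* Take $u=y_{n-1}$ in (3.19). The right side equals
$$\|m_n\|^2-\|z_n-x_n\|^2+2\langle x_n-y_{n-1},w_n-z_n\rangle.$$
Here $\|x_n-y_{n-1}\|\le A_{n-1}/4+K\delta_n$ and $\|w_n-z_n\|\le5A_n/4$. Moreover,
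$$\|d_{n+1}\|^2\le\|z_n-x_n\|^2+K\delta_n(\epsilon_n+A_n).$$
Using $\lambda_n\le\lambda_{n-1}$, we obtain
$$2\lambda_nG_n+\tfrac78A_n^2+\|d_{n+1}\|^2\le2\lambda_{n-1}G_{n-1}+\|m_n\|^2+\tfrac5{16}(A_{n-1}^2+A_n^2)+K\delta_n(\epsilon_n+A_n).$$
Since $K\delta_nA_n\le A_n^2/16+4K^2\delta_n^2$ and $\delta_n\le\epsilon_n$, this gives
$$E_{n+1}+L_{n+1}\le E_n+K\epsilon_n\delta_n. \tag{3.20}$$

*Step 3: large energy forces truncation.* Take $u=0$ in (3.19). We have
$$\|w_n\|^2\le\|x_n\|^2+2\pi_n+\epsilon_n^2,\qquad\|z_n\|^2\ge\|x_{n+1}\|^2-K\delta_n,$$
$$\|x_n\|^2-\|x_{n+1}\|^2=\|d_{n+1}\|^2-2\langle x_{n+1},d_{n+1}\rangle.$$
As $\|m_{n+1}\|^2\le\epsilon_n^2\le\delta_n$, it follows that
$$E_{n+1}\le2(\pi_n-\pi_{n+1})+L_{n+1}+K\|d_{n+1}-m_{n+1}\|+K\delta_n.$$
Because the run is maximal, one of two cases occurs.

- If $\|m_{n+1}\|=\epsilon_{n+1}$, then $\|d_{n+1}-m_{n+1}\|=L_{n+1}/(\|d_{n+1}\|+\|m_{n+1}\|)\le L_{n+1}/\epsilon_n$.
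- If $\alpha_{n+1}=\theta_{n+1}$, then $\|d_{n+1}-m_{n+1}\|=\frac{1-\theta_{n+1}}{\theta_{n+1}}\|m_{n+1}\|\le2\epsilon_n^2$.

Hence, for a fixed $K_1\ge1$,
$$E_{n+1}\le2(\pi_n-\pi_{n+1})+K_1L_{n+1}/\epsilon_n+K\delta_n. \tag{3.21}$$

*Step 4: the rate.* Put $W_n=E_n+2\epsilon_n\pi_n/K_1$, so that $|W_n-E_n|\le K\epsilon_n^2$. Multiply (3.21) by $\epsilon_n/K_1$ and add (3.20). By (3.18), rewriting the result in terms of $W_n$ and $W_{n+1}$ costs $O(\epsilon_n^3)=O(\epsilon_n\delta_n)$. So, for a fixed $K_2$,
$$(1+\epsilon_n/K_1)W_{n+1}\le W_n+K_2\epsilon_n\delta_n. \tag{3.22}$$

The sequence $W_n$ is bounded and $\delta_{2^k+1}\ge1/(2\omega_k)$. Hence there is $K_3>0$, independent of $k$, such that
$$W_n\le K_3\omega_k\delta_n \tag{3.23}$$
at $n=2^k+1$. If (3.23) holds at $n$, then (3.18) and (3.22) give
$$\frac{W_{n+1}}{K_3\omega_k\delta_{n+1}}\le\frac{\big(1+K_2\epsilon_n/(K_3\omega_k)\big)(1+\epsilon_n/\omega_k)^2}{1+\epsilon_n/K_1}\le1$$
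for large $k$. Thus (3.23) holds to the end of the block. Since $\lambda_n$ is bounded away from zero, $G_n\le K\omega_k\delta_n$ for $2^k<n<2^{k+1}-1$.

The set
$$\mathcal D=\{2^k+j:\ k\ge0,\ 2^k/\omega_k\le j\le2^k-2\}$$
has density one. On it, $\epsilon_n\le2\omega_k^2/n$, and hence
$$G_n\le K\omega_k^6n^{-r}\le\Omega_nn^{-r}$$
for large $k$. Finally, for any large $n\in[2^k,2^{k+1})$, the index $i=2^k-2$ lies in $\mathcal D$ and satisfies $i\ge n/4$. Therefore $G_i\le K\omega_{k-1}^6n^{-r}\le\Omega_nn^{-r}$. □

**Remark 3.10** We comment on the relation to earlier work.

1. Condition (1.4) implies (1.5), so Theorem 3.6 covers the parameters of [11]. Zero values of $\epsilon_n$, which are allowed there, can be replaced by $\delta_n^2$. Theorem 3.5 gives the same improvement for any method of the form (1.2) that satisfies (F1) and (F2).
2. The drift in Theorem 3.7 resembles the oscillation-induced drift of gradient descent at the edge of stability [6]. Here the truncation radius sets the amplitude.
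3. Adding a position–velocity product to an energy, as in $W_n$, is a classical device for damped systems. Truncation acts as a closed-loop damping, a subject studied in [3], and the schedule (3.17) is related to restarting [17]. We know of no earlier use of the function $V$ of Lemma 3.4.

## 4 Examples

**Example 4.1** (Power laws) Take the cap in (1.3), a constant weight $\beta_{n,0}$, and
$$\delta_n=(n+1)^{-p},\qquad\epsilon_n=(n+1)^{-q},\qquad0<p\le1,\quad q>0.$$
These parameters are regular, and Theorem 3.7 classifies them completely.

| Range | Behavior of Algorithm 3.1 |
|---|---|
| $q>p$ | All runs converge to $\bar x$; this is the range of (1.4). |
| $p/2<q\le p$ | All runs converge to $\bar x$. |
| $q=p/2$ | All runs are bounded, but some do not converge to $\bar x$. |
| $q<p/2$ | Some runs are unbounded. |

For instance, Example 4.1 of [11] uses $p=1/2$ and $q=3/2$. With that value of $p$, every $q>1/4$ guarantees convergence on admissible problems.

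**Example 4.2** (Potential problems) Let $g$ be convex with Lipschitz gradient, and let $h$ be convex and continuous. Then
$$f(x,y)=\langle\nabla g(x),y-x\rangle+h(y)-h(x)$$
satisfies (A1)–(A4) and (3.13), with $\psi=g+h$.

The Nash–Cournot bifunction $f(x,y)=\langle Px+Qy+q,y-x\rangle$ also satisfies these conditions when $Q$ and $P-Q$ are symmetric and positive semidefinite. Indeed, for $\psi(x)=\frac12\langle(P+Q)x,x\rangle+\langle q,x\rangle$,
$$\psi(y)-\psi(x)-f(x,y)=\tfrac12\langle(P-Q)(y-x),y-x\rangle\ge0.$$

In the last two examples $H=C=\mathbb R$, $f=0$, $S_i=I$ and $\phi=0$. Thus $x_{n+1}=(1-\delta_n)w_n$ and $\bar x=0$.

**Example 4.3** (The cap cannot be omitted) Let $\delta_n=1/(n+1)$, $x_0=-1$ and $x_n=1-1/n$ for $n\ge1$. This sequence satisfies (1.2) with $w_n=1$, $\alpha_1=1$ and $\alpha_n=n-1$ for $n\ge2$. Its inertial steps have length $\epsilon_n=1/n$, so (1.5) holds. Nevertheless $x_n\to1$. An argument that uses only the length of the inertial term therefore cannot prove Theorem 3.6.

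**Example 4.4** (The second term in (1.5) cannot be omitted) Let $\theta_n=1$ and $x_0=x_1=-1$. We construct parameters and a run in stages $k=1,2,\dots$. Each stage starts at a point with $1\le|x|\le2$, which we take to be negative by symmetry.

First make $k$ steps with $\delta_n=1/(k+1)$, and then one step with a much smaller $\delta_n$. In these steps take $\alpha_n=0$ and $\epsilon_n=\delta_n$. The last weight can be chosen so that the last displacement $d_*$ satisfies $0<d_*\le e^{-9k}/(6k)$.

Next, while $x_n<1$, take $\alpha_n=1$, $\epsilon_n=d_n$ and $\delta_n=kd_n^2$. Then
$$d_{n+1}=d_n\big(1-kd_n(x_n+d_n)\big).$$
As long as $0<d_n\le1/(6k)$, we have $|\log(d_{n+1}/d_n)|\le3kd_n$. The displacements $d_n$ in this phase sum to at most $3$. By induction, they remain in $[e^{-9k}d_*,e^{9k}d_*]$. The run therefore reaches $[1,2]$ in finitely many steps, and the stage ends.

Throughout stage $k$ we have $\delta_n\le1/k$ and $\epsilon_n^2/\delta_n\le1/k$, and the stage contributes at least $1/2$ to $\sum\delta_n$. So (C2) and $\epsilon_n=o(\sqrt{\delta_n})$ hold, but the run diverges.

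## 5 Conclusion

Under the regularity hypotheses of Theorem 3.7, the truncated inertial viscosity method converges to the viscosity solution on all admissible problems exactly when $\epsilon_n=o(\sqrt{\delta_n})$. The sufficiency proof applies to every inner step satisfying (F1) and (F2).

The gap between this condition and the customary $\epsilon_n=o(\delta_n)$ matters for speed. On potential problems, the customary condition cannot guarantee an objective exponent above one. The condition $\epsilon_n^r=o(\delta_n)$ allows exactly the exponent $r$ for $1<r<2$, and the square-root condition allows the exponent two.

The upper bounds are asymptotic. They use the nonmonotone schedule (3.17) and hold up to an arbitrarily slowly growing factor, on a set of density one or for the best iterate. We make no acceleration claim for problems without a potential or with nontrivial fixed point constraints.
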